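# Multi-View Kernel Consensus With Finitely Many Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus kernel compares two data points in several views and merges the affinities by a rule such as the minimal distance or a majority vote. In the presence of interference, its known justification lets the number of views tend to infinity. We keep this number fixed and find the limit of the eigenvalues and eigenvectors for every rule in a broad monotone class. Two views can suffice, even though the kernel entries are then far from the desired ones. The outcome depends on the dimensions of the view-specific interferences. The minimal distance removes all interference exactly when the two smallest dimensions differ by at most one. A difference of two gives a diffusion with random resetting, and a larger difference gives the spectrum of a single view. Apart from one borderline case, the convergence holds if and only if the mean degree tends to infinity, with no logarithmic factor. We also give view-dependent gains that restore the consensus for arbitrary dimensions, under a sampling condition whose exponent is optimal.

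## 1 Introduction

Spectral kernel methods such as Diffusion Maps (DM) [2] describe a dataset by the leading eigenvectors of a normalized affinity matrix. Measurements usually distort the parameters that control the data. When the local covariance is accessible, the Mahalanobis distance of Singer and Coifman [3] undoes this distortion at small scales. It does not distinguish the parameters of interest from an interference that enters the same measurement.

Salhov, Lindenbaum, Aizenbud, Silberschatz, Shkolnisky and Averbuch [1] separate the two by using $\zeta$ views. The $l$th view depends on a common parameter $\theta$, called the consensus, and on an interference $\psi_l$ of dimension $k_l$. Its squared Mahalanobis distance is approximately $\|\theta-\theta'\|^2+\|\psi_l-\psi_l'\|^2$. The affinities of the views are merged entry by entry by a function $G$. One choice in [1] takes the minimal distance, on the grounds that some view has a negligible second term when $\zeta\to\infty$. Another takes a majority vote.

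With few views this argument is unavailable, and most pairs that are close in $\theta$ are far apart in every view. Yet the spectra reported in [1] improve markedly when a second view is added. This suggests a question: *for a fixed number of views, which rules $G$ produce the spectrum of the consensus, and what do the others produce?*

Most of the theory for common variables concerns products of kernel matrices. Alternating diffusion is introduced in [4] and analyzed on manifolds in [5], with conditionally independent interferences. Bias and variance estimates for related operators are given in [6, 7], for views that are diffeomorphic to the common manifold. The idea of seeking functions that are smooth in all views underlies [8, 9]. Separators of random graphs built from minima and maxima of coordinate distances are studied in [10], whose "depth" corresponds to our exponent $D$. None of these works gives the spectral limit of an entrywise rule.

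For one view, spectral convergence is proved in [11, 12, 13] when the mean degree is at least of order $\log n$. Unions of manifolds of different dimensions are treated in [14]. Bounded degrees are reached in [15], on a percolation cluster and with a homogenized coefficient. We use the variational scheme of [11] and kernel interpolation in the spirit of [12]. From the random conductance literature [16] we borrow the use of negative moments in place of uniform ellipticity.

In this work we answer the question above (Theorem 3.7). For the minimal distance, with $1\le k_1\le k_2\le\dots\le k_\zeta$, there are three cases.

1. If $k_2\le k_1+1$, the limit is a weighted Laplacian in $\theta$ alone.
2. If $k_2=k_1+2$, the limit is a diffusion in $(\theta,\psi_1)$ in which $\psi_1$ is redrawn at a finite rate.
3. If $k_2\ge k_1+3$, the limit is that of the first view alone.

The heuristic reason is as follows. For kernel width $\varepsilon$, a step of the random walk through the second view redraws $\psi_1$. Such steps have relative frequency $\varepsilon^{(k_2-k_1)/2}$, while the leading eigenvalues describe about $1/\varepsilon$ steps. The difficulty in a proof is that the deciding edges can be so rare that almost no data point has one. Proposition 3.5 overcomes this. Our results allow dependent interferences, and interferences shared by some of the views.

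Section 2 defines the rules and their candidate limits. Section 3 proves the convergence. Section 4 restores the consensus when the dimensions are unequal. Section 5 works out examples, and Section 6 concludes.

## 2 Problem Formulation

Superscripts select vector components. For $A\subseteq\{1,\dots,N\}$ we write $U_A=[0,1]^A$ and $z^A=(z^r)_{r\in A}$. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $\varepsilon$.

The inaccessible parameters $z_1,\dots,z_n$ are drawn independently from a continuous, strictly positive density $p$ on $U=[0,1]^N$. The marginal of $p$ on $U_A$ is $p_A$. A function on $U_A$ is also regarded as a function on $U$, and as the vector of its values at the samples.

**Definition 2.1 (View).** The $l$th view, $1\le l\le\zeta$, consists of a set $I_l$ of $D_l$ coordinates and a $C^1$ bi-Lipschitz map $f_l:U_{I_l}\to\mathbb R^{D_l}$. The *consensus* is $\Theta=\bigcap_l I_l$, and we assume $d=|\Theta|\ge1$. The *interference* of the view is $\Psi_l=I_l\setminus\Theta$, of size $k_l$. The interferences are *private* if they are nonempty and pairwise disjoint.

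As in the Itô model of [1, 3], we observe $f_l(z_i)$ and the covariance $\Sigma_l(z_i)$, where $\Sigma_l=J_lJ_l^T$ and $J_l$ is the Jacobian of $f_l$. Put

$$d_l(z,z')=\tfrac12\big(f_l(z)-f_l(z')\big)^T\big(\Sigma_l(z)^{-1}+\Sigma_l(z')^{-1}\big)\big(f_l(z)-f_l(z')\big).$$

Since $f_l$ is bi-Lipschitz and $J_l$ is uniformly continuous,

$$c\le\frac{d_l(z,z')}{\|z^{I_l}-z'^{I_l}\|^2}\le C,\tag{2.1}$$

and this ratio tends to $1$ uniformly as the denominator tends to $0$. We use nothing else about $d_l$ except its symmetry.

**Definition 2.2 (Rule).** A *rule* is a Hölder continuous function $G:[0,1]^\zeta\to[0,1]$ that is nondecreasing in each argument and has $G(\mathbf 0)=0$ and $G(\mathbf 1)=1$. We also require that, for some $b>0$, $G(st)\ge s^bG(t)$ for all $t$ and all $s\in[0,1]$.

The multi-view kernel is

$$K=G\big(K^{(1)},\dots,K^{(\zeta)}\big),\qquad K^{(l)}=e^{-d_l/\varepsilon},\qquad K_{ij}=K(z_i,z_j).$$

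Let $G_q(t)$ be the $q$th largest entry of $t$. Then $G_1$ is the minimal distance rule, and we read the majority vote as $G_q$ with $q=\lfloor\zeta/2\rfloor+1$. Products and weighted means are rules too. View-dependent widths $\varepsilon_l=\varepsilon/c_l$ are included, since the substitution $t_l\mapsto t_l^{c_l}$ preserves the class.

**Definition 2.3 (Quorum).** Let $G^A(t)$ be the value of $G$ after $t_l$ is set to $0$ for every view with $I_l\not\subseteq A$. A *quorum* is an inclusion-minimal set $A$ with $G^A(\mathbf 1)>0$. Let $\mathcal Q$ be the set of quorums, $D$ their smallest size, and $\mathcal Q_j$ the set of quorums of size $D+j$. The *surviving coordinates* are

$$V=\bigcap_{A\in\mathcal Q_0\cup\mathcal Q_1}A.$$

Every quorum is a nonempty union of sets $I_l$, so $V\supseteq\Theta$. We assume $D\ge2$, which is automatic when every view has some interference. Put $h=\sqrt\varepsilon$ and $\Delta=nh^D$. The number $\Delta$ is the order of the mean off-diagonal row sum of the kernel matrix.

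Let $1=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the row stochastic matrix $K_{ij}/\sum_{j'}K_{ij'}$. The numbers $\lambda_{n,j}=(1-\mu_j)/\varepsilon$ are the min-max values of $E_n/M_n$, where

$$E_n(u)=\frac1{2n^2h^{D+2}}\sum_{i,j}K_{ij}(u_i-u_j)^2,\qquad M_n(u)=\frac1{n^2h^D}\sum_{i,j}K_{ij}u_i^2 .$$

The corresponding right eigenvectors $u_{n,j}$ are taken $M_n$-orthonormal.

To describe their limits, define for a quorum $A$ and $v\in\mathbb R^A$

$$\eta_A(v)=G^A\big((e^{-\|v^{I_l}\|^2})_l\big),\qquad \beta_A=\int\eta_A(v)\,dv,$$

where only views with $I_l\subseteq A$ enter. Define a diffusion form and a resetting form by

$$\mathcal D_A(u)=\int_{U_A}\int_{\mathbb R^A}\eta_A(v)\,(v\cdot\nabla u(x))^2\,p_A(x)^2\,dv\,dx,$$

$$\mathcal F_A(u)=\beta_A\int_{U_A}\iint\big(u(x,y)-u(x,y')\big)^2p(x,y)\,p(x,y')\,dy\,dy'\,dx,$$

where $y,y'$ run over the coordinates outside $A$. Thus $\mathcal F_A(u)=0$ exactly when $u$ depends only on $z^A$. For $u\in H^1(U_V)$ put

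$$\mathcal E(u)=\frac12\sum_{A\in\mathcal Q_0}\mathcal D_A(u)+\frac12\sum_{B\in\mathcal Q_2}\mathcal F_B(u),\qquad \mathcal M(u)=\sum_{A\in\mathcal Q_0}\beta_A\int_{U_A}u^2p_A^2.\tag{2.2}$$

By Proposition 3.1 below, each $\eta_A$ lies between two Gaussians. Hence $\mathcal M$ and $\mathcal E+\mathcal M$ are equivalent to the squared $L^2$ and $H^1$ norms. The pair $(\mathcal E,\mathcal M)$ therefore has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and a complete system of eigenfunctions. Our goal is to show that these are the limits.

## 3 The Spectral Limit of a Rule

Let $n\to\infty$ and $\varepsilon\to0$. Unless stated otherwise, we assume

$$\Delta\to\infty.\tag{3.1}$$

We call the rule *borderline* if $D=2$ and some $B\in\mathcal Q_2$ does not contain $V$. In that case only, Eq. 3.1 is understood to include $\Delta^2/\log(1/h)\to\infty$.

### 3.1 Splitting the kernel by quorums

Let $\Pi(z,z')=\{r:|z^r-z'^r|\le\sqrt h\}$. For a set $A$ put

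$$K^A=G^A\big(K^{(1)},\dots,K^{(\zeta)}\big),\qquad W_A=K^A\,\mathbb 1[\Pi=A],\qquad g_A=e^{-c_0\|z^A-z'^A\|^2/h^2},$$

where $c_0>0$ is a sufficiently small constant.

**Proposition 3.1.** *For every quorum $A$,*

$$c\,e^{-C\|z^A-z'^A\|^2/h^2}\le K^A\le Cg_A,\qquad K^A\le K\le C\sum_{B\in\mathcal Q}g_B.\tag{3.2}$$

*For fixed $R$, the difference $K^A(z,z')-\eta_A((z'^A-z^A)/h)$ tends to $0$ uniformly on $\|z^A-z'^A\|\le Rh$. Furthermore,*

$$0\le K-\sum_{A\in\mathcal Q}W_A\le C\sum_{A\in\mathcal Q}g_A\mathbb 1[\Pi\ne A]+Ce^{-c/h}.\tag{3.3}$$

*Proof.* Given $t$, order the views by decreasing $t_l$. Let $S$ be the shortest initial segment with $G(\mathbf 1_S)>0$. Setting to zero the last entry of $S$ and all later entries makes $G$ vanish. Hence $G(t)\le C\min_{l\in S}t_l^\alpha$, where $\alpha$ is the Hölder exponent.

The set $\bigcup_{l\in S}I_l$ contains a quorum, so Eq. 2.1 gives the upper bound on $K$. Now apply the same inequality to the vector that defines $K^A$. If $K^A>0$, then $\bigcup_{l\in S}I_l\subseteq A$, and minimality forces equality. This gives $K^A\le Cg_A$.

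Monotonicity gives $K\ge K^A\ge s^bG^A(\mathbf 1)$ with $s=\min_{I_l\subseteq A}K^{(l)}$, which completes Eq. 3.2. The uniform limit follows from the limit of the ratio in Eq. 2.1.

If $\Pi$ is a quorum $A$, every view with $I_l\not\subseteq A$ has $K^{(l)}\le e^{-c/h}$, so $0\le K-K^A\le Ce^{-c/h}$. If $\Pi$ is not a quorum, the sum of the $W_A$ vanishes and Eq. 3.3 follows from Eq. 3.2. ∎

Put $F_n^A(u)=n^{-2}h^{-|A|}\sum_{i,j}W_A(z_i,z_j)(u_i-u_j)^2$. By Eq. 3.3,

$$E_n(u)\ge\frac12\sum_{A\in\mathcal Q}h^{|A|-D-2}F_n^A(u).\tag{3.4}$$

**Proposition 3.2.** *For a polynomial $\phi$ on $U_V$, we have $E_n(\phi)\to\mathcal E(\phi)$ and $M_n(\phi)\to\mathcal M(\phi)$ in probability. For a continuous $\phi$ on $U$ and a quorum $B$ with $n^2h^{|B|}\to\infty$, we have $F_n^B(\phi)\to\mathcal F_B(\phi)$ in probability.*

*Proof.* We first compute expectations. In the term that belongs to a quorum $A$, substitute $z=(x,y)$ and $z'=(x+hv,y')$. For almost every $(x,v,y,y')$ we eventually have $\Pi=A$. Therefore $W_A\to\eta_A(v)$ and $g_A\mathbb 1[\Pi\ne A]\to0$, and both are dominated by $Ce^{-c_0\|v\|^2}$.

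Dominated convergence gives $\mathbb EF_n^B(\phi)\to\mathcal F_B(\phi)$. With Eq. 3.3, it also shows that the off-diagonal part of $M_n(\phi)$ has expectation tending to $\mathcal M(\phi)$. The diagonal part is $O(1/\Delta)$.

For $E_n$ there are two kinds of quorums.

- If $A\supseteq V$, then $(\phi(z)-\phi(z'))^2/h^2$ is at most $C\|v\|^2$ and tends to $(v\cdot\nabla\phi)^2$. The contribution of $A$ is $\frac12h^{|A|-D}(\mathcal D_A(\phi)+o(1))$.
- If $A\not\supseteq V$, then $|A|\ge D+2$. The contribution is $\frac12h^{|A|-D-2}(\mathcal F_A(\phi)+o(1))$.

Hence $\mathbb EE_n(\phi)\to\mathcal E(\phi)$. The limits of the off-diagonal expectations do not use Eq. 3.1.

Each off-diagonal sum has the form $n^{-2}\sum_{i\ne j}H(z_i,z_j)$, where $H\ge0$ has bounded integrals in either variable. Its variance is at most $C(n^{-1}+n^{-2}\sup H)$. In the three cases, $\sup H$ is $O(h^{-D-2})$, $O(h^{-D})$ and $O(h^{-|B|})$. Since $n^2h^{D+2}\ge\Delta^2$, the variances tend to $0$. ∎

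### 3.2 Interpolation

Fix $A\in\mathcal Q_0$ and write $x_i=z_i^A$. Let $\rho=\delta_0h$. By Eq. 3.2, the constant $\delta_0\le1$ can be chosen so that

$$(1+s_{ij}^2)\,e^{-s_{ij}^2/2}\le CK_{ij},\qquad s_{ij}=\|x_i-x_j\|/\rho.\tag{3.5}$$

For $x\in U_A$ and $u\in\mathbb R^n$ define

$$w(x)=\frac1\Delta\sum_ie^{-\|x-x_i\|^2/\rho^2},\qquad a_i(x)=\frac{e^{-\|x-x_i\|^2/\rho^2}}{\Delta\,w(x)},\qquad \bar u(x)=\sum_ia_i(x)u_i.$$

Thus $\bar u$ is the Nadaraya–Watson smoother of $u$. Let $\langle\cdot\rangle_i$ denote the mean over $O_i=\{x\in U_A:\|x-x_i\|\le\rho\}$. Finally, put

$$m_i=1+\frac1\Delta\sum_jK_{ij},\qquad \|u\|_n^2=\frac1n\sum_im_iu_i^2=\frac1n\sum_iu_i^2+M_n(u).$$

When $\Delta$ grows slowly, the sample has holes and $w$ is not bounded below. Moment bounds take the place of such a bound.

**Proposition 3.3.** *For each fixed real $\alpha$ and all large $n$, we have $\sup_x\mathbb E\,w(x)^\alpha\le C_\alpha$ and $\mathbb E\,m_i^\alpha\le C_\alpha$. The bound on $w$ persists if up to four specified samples are deleted. With probability tending to $1$,*

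$$\inf w\ge h^{1/2},\qquad \max_im_i\le h^{-1/2}.\tag{3.6}$$

*Proof.* Given $z_i$, the variable $m_i$ is a bounded constant plus a sum of independent terms in $[0,1/\Delta]$ with bounded total mean. Hence $\mathbb Ee^{\Delta m_i}\le e^{C\Delta}$, and the same holds for $w(x)$. This bounds the positive moments. It also gives $\max_im_i\le C+2\Delta^{-1}\log n$ with probability at least $1-1/n$. Since $\log n=\log\Delta+D\log(1/h)$, this bound is $O(\log(1/h))$.

Let $\underline w(x)$ be the infimum of $w$ within distance $h$ of $x$. For $1\le t\le\sqrt D/h$, the ball of radius $th$ about $x$ has probability at least $c(th)^D$. By Chernoff's bound, it contains at least $c\Delta$ of the $x_i$ except with probability $e^{-c\Delta t^D}$. For larger $t$ it contains all of them. Since $D\ge2$,

$$P\big(\underline w(x)<c\,e^{-Ct^2}\big)\le e^{-c\Delta t^2},\qquad t\ge1.$$

As $\Delta\to\infty$, every negative moment of $\underline w(x)$ is eventually bounded, uniformly in $x$. The argument is unchanged with $n-4$ samples. Markov's inequality with exponent $2D+2$, summed over an $h$-net of $O(h^{-D})$ points, gives $P(\inf w<h^{1/2})\le Ch$. ∎

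**Proposition 3.4.** *For every sample and every $u\in\mathbb R^n$,*

$$\int_{U_A}w^2\|\nabla\bar u\|^2\le CE_n(u),\qquad \frac1n\sum_i\big\langle w\,(u_i-\bar u)^2\big\rangle_i\le Ch^2E_n(u).\tag{3.7}$$

*Proof.* Direct computation gives

$$\nabla\bar u=\rho^{-2}\sum_{i,j}a_ia_j(u_i-u_j)(x_i-x_j),\qquad \sum_ia_i(u_i-\bar u)^2=\frac12\sum_{i,j}a_ia_j(u_i-u_j)^2.$$

A Gaussian integral gives $\int w^2a_ia_j\le Cn^{-2}h^{-D}e^{-s_{ij}^2/2}$. Jensen's inequality and Eq. 3.5 now yield the first bound. In the same way, $\int w^2\sum_ia_i(u_i-\bar u)^2\le Ch^2E_n(u)$. On $O_i$ we have $wa_i\ge1/(e\Delta)\ge c/(n|O_i|)$, which yields the second bound. ∎

For $\phi\in C^1(U_A)$ and $\xi=\bar u-\phi$, we will twice use the splitting

$$|u_i-\phi(x_i)|\le\langle|u_i-\bar u|\rangle_i+\langle|\xi|\rangle_i+h\|\nabla\phi\|_\infty.\tag{3.8}$$

### 3.3 Sparse edges

The edges of a larger quorum may touch a vanishing fraction of the data. An eigenvector could avoid their penalty by taking exceptional values at their endpoints. The next proposition shows that a vector of bounded energy cannot do so.

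**Proposition 3.5.** *Let $B$ be a set of coordinates such that*

$$nh^{|B|-2}\to\infty,\qquad\text{and, if }D=2,\qquad n^2h^{|B|}/\log(1/h)\to\infty.\tag{3.9}$$

*Put $\nu_i=n^{-2}h^{-|B|}\sum_{j\ne i}g_B(z_i,z_j)$. There are random variables $X_n\to0$ in probability and $Y_n$ bounded in probability such that, for all $u\in\mathbb R^n$ and $\phi\in C^1(U_A)$,*

$$\sum_i\nu_i|u_i-\phi(x_i)|\le X_n\big(E_n(u)^{1/2}+\|\nabla\phi\|_\infty\big)+Y_n\|\bar u-\phi\|_{L^2}.$$

*Proof.* Let $\tau=n^{-1}+n^{-2}h^{-|B|}$. By Eq. 3.9, $nh^2\tau\to0$, and so $\tau\to0$. We claim that for deterministic $\chi\ge0$ on $U_A$ and $y\in U_A$,

$$\mathbb E\Big[(1+w(y)^{-2})\Big(\sum_i\nu_i\chi(x_i)\Big)^2\Big]\le C\big(\|\chi\|_{L^1}^2+\tau\|\chi\|_{L^2}^2\big),\qquad \mathbb E\sum_i\nu_i^2\langle w^{-1}\rangle_i\le C\tau.\tag{3.10}$$

Expand the square as a sum over two pairs $(i,j)$ and $(i',j')$. Deleting these samples decreases $w$ and makes it independent of them. By Proposition 3.3, the factor containing $w$ therefore costs only a constant. The function $n^{-2}h^{-|B|}g_B$ is at most $n^{-2}h^{-|B|}$, and its integral in either variable is $O(n^{-2})$.

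Disjoint pairs thus contribute $C\|\chi\|_{L^1}^2$. For the other pairs use $\chi(x_i)\chi(x_{i'})\le\chi(x_i)^2+\chi(x_{i'})^2$. Pairs with one common index contribute $Cn^{-1}\|\chi\|_{L^2}^2$. Pairs with two contribute $Cn^{-2}h^{-|B|}\|\chi\|_{L^2}^2$. The second bound in Eq. 3.10 involves only these last two kinds of terms, with $\chi=1$. This proves the claim.

Now multiply Eq. 3.8 by $\nu_i$ and sum. The last term is of the required form, since $\mathbb E\sum_i\nu_i\le C$. By Cauchy–Schwarz and Eq. 3.7, the first term is at most

$$C\Big(nh^2\sum_i\nu_i^2\langle w^{-1}\rangle_i\Big)^{1/2}E_n(u)^{1/2}.$$

The expression in parentheses has expectation $O(nh^2\tau)=o(1)$.

For the middle term, divide $U_A$ into cubes of side $s\to0$, with $s\ge h$ and $s^D\ge\tau$. On each cube $Q$, with $\xi_Q$ the mean of $\xi$ over $Q$, we have [18, Lemma 7.16]

$$|\xi(x)-\xi_Q|\le C\int_Q\|x-y\|^{1-D}\|\nabla\xi(y)\|\,dy.$$

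Averaging over $x\in O_i$ gives

$$\langle|\xi|\rangle_i\le C\int\chi_y(x_i)|\xi(y)|\,dy+C\int\tilde\chi_y(x_i)\|\nabla\xi(y)\|\,dy.$$

Here $\chi_y(x)=s^{-D}$ and $\tilde\chi_y(x)=(\|x-y\|+h)^{1-D}$ for $\|x-y\|\le Cs$, and both vanish otherwise. By Cauchy–Schwarz in $y$,

$$\sum_i\nu_i\langle|\xi|\rangle_i\le Y_n\|\xi\|_{L^2}+Z_n\|w\nabla\xi\|_{L^2},$$

where

$$Y_n^2=C\int\Big(\sum_i\nu_i\chi_y(x_i)\Big)^2dy,\qquad Z_n^2=C\int w(y)^{-2}\Big(\sum_i\nu_i\tilde\chi_y(x_i)\Big)^2dy.$$

Eq. 3.10 gives $\mathbb EY_n^2\le C(1+\tau s^{-D})\le C$. It also gives $\mathbb EZ_n^2\le C(s^2+\tau\Lambda)$, where $\Lambda=h^{2-D}$ for $D\ge3$ and $\Lambda=\log(1/h)$ for $D=2$. In the first case $\tau\Lambda=nh^2\tau/\Delta\to0$. In the second, $\tau\Lambda\to0$ by Eqs. 3.1 and 3.9.

Finally, $\|w\nabla\xi\|_{L^2}\le CE_n(u)^{1/2}+\|w\|_{L^2}\|\nabla\phi\|_\infty$, and $\|w\|_{L^2}$ is bounded in probability. ∎

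### 3.4 Convergence of the spectrum

The remaining argument uses countably many sequences of random variables. The following are bounded in probability: $Y_n$, and $\int w^\alpha$ and $n^{-1}\sum_im_i^\alpha$ for integers $\alpha$. The following tend to zero in probability:

- $X_n$, and the indicator that Eq. 3.6 fails;
- the errors in Proposition 3.2 for rational polynomials and, in the case of $F_n^B$, their truncations at integer levels;
- the errors in the law of large numbers for products of two functions, each a monomial or a member of a fixed eigenbasis of $(\mathcal E,\mathcal M)$;
- the volume of the bad cubes in Step 2 below, for rational $\delta$.

Fix $\gamma>0$, and bound the absolute value of the $k$th sequence by its quantile of level $1-\gamma2^{-k}$. This defines events $\Omega_n$ of probability at least $1-\gamma$. Along any choice of samples from the $\Omega_n$, the sequences of the first kind are bounded and those of the second kind tend to zero. We call such a choice *regular*. Constants may now depend on $\gamma$.

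Fix exponents $1<r_1<2<r_2<Dr_1/(D-r_1)$.

**Proposition 3.6.** *Along a regular choice of samples, let $u_n\in\mathbb R^n$ have $E_n(u_n)+M_n(u_n)$ bounded. Then there are a subsequence and $u\in H^1(U_V)\cap L^{r_2}$ such that*

$$\liminf E_n(u_n)\ge\mathcal E(u),\qquad \limsup\|u_n-\phi\|_n\le C\|u-\phi\|_{L^{r_2}}$$

*for every polynomial $\phi$ on $U_V$.*

*Proof. Step 1: compactness.* Fix $A\in\mathcal Q_0$. Hölder's inequality and Eq. 3.7 give

$$\|\nabla\bar u_n\|_{L^{r_1}}\le\|w^{-1}\|_{L^{2r_1/(2-r_1)}}\|w\nabla\bar u_n\|_{L^2}\le C.$$

Let $\sigma=\sqrt{r_2/2}>1$. Since $n^{-1}\sum_i\mathbb 1_{O_i}/|O_i|\le Cw$, two more uses of Hölder's inequality give

$$\frac1n\sum_im_i\langle|\xi|\rangle_i^2\le C\Big(\int w|\xi|^{2\sigma}\Big)^{1/\sigma}\le C\|\xi\|_{L^{r_2}}^2.$$

Combining this with Eqs. 3.6–3.8, we get for every $\phi\in C^1(U_A)$

$$\|u_n-\phi\|_n\le Ch^{1/2}+C\|\bar u_n-\phi\|_{L^{r_2}}+Ch\|\nabla\phi\|_\infty.\tag{3.11}$$

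Take for $\phi$ the constant $\int\bar u_n$. The right side is bounded by the Sobolev–Poincaré inequality. Since $M_n(u_n)\le C$ and $M_n(1)\to\mathcal M(1)>0$, this constant is bounded. So $\bar u_n$ is bounded in $W^{1,r_1}$. By the Rellich–Kondrachov theorem, a subsequence converges in $L^{r_2}$ to some $u^A\in W^{1,r_1}(U_A)$.

Do this for all $A\in\mathcal Q_0$. For polynomials $\phi$ on $U_A$ and $\phi'$ on $U_{A'}$, Eq. 3.11 and the law of large numbers give

$$\|\phi-\phi'\|_{L^2(U)}\le C\|u^A-\phi\|_{L^{r_2}}+C\|u^{A'}-\phi'\|_{L^{r_2}}.$$

Hence all the $u^A$ are the same function $u$ on $U$.

*Step 2: quorums of size $D$.* We show that $\liminf h^{-2}F_n^A(u_n)\ge\mathcal D_A(u)$ for $A\in\mathcal Q_0$. In this step and the next, $u_i$ denotes the $i$th entry of $u_n$.

Fix a small rational $\delta$, and divide $U_A$ into congruent cubes of diameter between $\delta\rho/2$ and $\delta\rho$. Let $n_Q$ count the samples with $x_i\in Q$. Call $Q$ *good* if

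- $n_Q\ge(1-\delta)n\int_Qp_A$, and
- for each $r\notin A$, no interval of length $2\sqrt h$ contains the $r$th coordinate of more than $\delta n_Q$ of these samples.

For small $h$, every such interval lies in one of finitely many fixed intervals of length $c\delta$. With $c$ small, each corresponding count has mean at most $\frac\delta4n\int_Qp_A$. Since $n|Q|\to\infty$, Chebyshev's inequality shows that $Q$ is good with probability tending to $1$, uniformly in $Q$. So the volume of the bad cubes tends to $0$ in probability, as listed above.

Let $\hat u_n$ equal the sample mean $u_Q$ of $u_n$ on each good cube, and $\bar u_n$ elsewhere. We have $Q\subseteq O_i$ whenever $x_i\in Q$, and $n_Q\ge c_\delta\Delta$ on good cubes. Jensen's inequality and Eq. 3.7 give $\int w(\hat u_n-\bar u_n)^2\le C_\delta h^2$. By Hölder's inequality, $\|\hat u_n-\bar u_n\|_{L^{r_1}}\le C_\delta h$.

For fixed $v$, the quotients $(\hat u_n(x+hv)-\hat u_n(x))/h$ are therefore locally bounded in $L^{r_1}$ and converge to $v\cdot\nabla u$ as distributions. Let $q_n^v(x)$ be this quotient when $x$ and $x+hv$ both lie in good cubes, and $0$ otherwise. The discarded set has vanishing volume and $r_1>1$, so $q_n^v$ has the same distributional limit.

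Fix $R$. Consider good cubes $Q,Q'$ at distance at most $Rh$. If $s_Q^2$ is the empirical variance of $u_n$ on $Q$, then

$$T:=\sum_{x_i\in Q,\;x_j\in Q'}(u_i-u_j)^2=n_Qn_{Q'}\big(s_Q^2+s_{Q'}^2+(u_Q-u_{Q'})^2\big).$$

For small $h$, each $i$ has at most $N\delta n_{Q'}$ partners $j$ with $\Pi(z_i,z_j)\ne A$, and symmetrically for each $j$. Also,

$$(u_i-u_j)^2\le3\big[(u_i-u_Q)^2+(u_Q-u_{Q'})^2+(u_j-u_{Q'})^2\big].$$

So these pairs contribute at most $3N\delta T$. The pairs with $\Pi=A$ therefore contribute at least $(1-3N\delta)n_Qn_{Q'}(u_Q-u_{Q'})^2$.

Given $\kappa>0$, take $\delta$ small and then $n$ large. Summing over pairs of good cubes and using Proposition 3.1, we obtain

$$h^{-2}F_n^A(u_n)\ge(1-C\delta)\int_{\|v\|\le R}(\eta_A(v)-\kappa)_+\int q_n^v(x)^2\,p_A(x)\,p_A(x+hv)\,dx\,dv.$$

Apply Fatou's lemma in $v$ and weak lower semicontinuity in $x$. Then let $\delta\to0$, $\kappa\to0$ and $R\to\infty$.

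*Step 3: larger quorums.* Let $B\in\mathcal Q_1$, or let $B\in\mathcal Q_2$ with $V\not\subseteq B$. Eq. 3.1 implies Eq. 3.9 for such $B$. Let $T_L$ be truncation to $[-L,L]$, and let $\phi$ be a rational polynomial on $U_A$ for some $A\in\mathcal Q_0$. Since $T_L$ is 1-Lipschitz and $W_B\le Cg_B$,

$$F_n^B(u_n)\ge F_n^B(T_Lu_n)\ge F_n^B(T_L\phi)-CL\sum_i\nu_i|u_i-\phi(x_i)|.$$

Propositions 3.2 and 3.5 give $\liminf F_n^B(u_n)\ge\mathcal F_B(T_L\phi)-CL\|u-\phi\|_{L^2}$. The form $\mathcal F_B$ is continuous on $L^2$. Letting $\phi\to u$ and then $L\to\infty$, we get $\liminf F_n^B(u_n)\ge\mathcal F_B(u)$.

*Step 4: conclusion.* For $B\in\mathcal Q_1$, Eq. 3.4 gives $F_n^B(u_n)\le Ch$, so $\mathcal F_B(u)=0$. Thus $u$ depends only on $z^A$ for every $A\in\mathcal Q_0\cup\mathcal Q_1$. Averaging over the coordinates outside $V$ one at a time shows that $u$ depends only on $z^V$.

Step 2 gives $u\in H^1$. Steps 2 and 3 with Eq. 3.4 give the lower bound, because $\mathcal F_B(u)=0$ for $B\supseteq V$. Eq. 3.11 gives the remaining assertion. ∎

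**Theorem 3.7.** *Let $G$ be a rule with $D\ge2$, and let $n\to\infty$ and $\varepsilon\to0$.*

*(i) Under Eq. 3.1, for every fixed $j$,*

$$\lambda_{n,j}\to\lambda_j\qquad\text{and}\qquad\min_\varphi\frac1n\sum_i\big(u_{n,j}(i)-\varphi(z_i^V)\big)^2\to0$$

*in probability. The minimum is over the eigenfunctions $\varphi$ of Eq. 2.2 with eigenvalue $\lambda_j$ and $\mathcal M(\varphi)=1$.*

*(ii) If $n\varepsilon^{D/2}$ does not tend to infinity, then $\lambda_{n,2}$ does not converge in probability to $\lambda_2$.*

*Proof.* (i) Since $\gamma$ is arbitrary, it suffices to show that every subsequence of a regular choice of samples has a further subsequence along which both limits hold. Polynomials are dense in $H^1(U_V)$, so Proposition 3.2 and the min-max principle give $\limsup\lambda_{n,k}\le\lambda_k$ for all $k$.

Apply Proposition 3.6 to $u_{n,1},\dots,u_{n,j}$, and call the limits $\varphi_1,\dots,\varphi_j$. Approximation by polynomials and Proposition 3.2 show that they are $\mathcal M$-orthonormal. They satisfy

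$$\mathcal E(\varphi_k)\le\liminf\lambda_{n,k}\le\limsup\lambda_{n,k}\le\lambda_k.$$

Suppose that $\varphi_1,\dots,\varphi_{k-1}$ are eigenfunctions for $\lambda_1,\dots,\lambda_{k-1}$. Orthogonality gives $\mathcal E(\varphi_k)\ge\lambda_k$. So equality holds throughout, and $\varphi_k$ is an eigenfunction for $\lambda_k$. This proves the eigenvalue limit by induction.

For a polynomial $\phi$, Proposition 3.6 and the law of large numbers bound the upper limit of the empirical $L^2$ distance from $u_{n,j}$ to $\varphi_j$ by $C\|\varphi_j-\phi\|_{L^{r_2}}$. This can be made arbitrarily small.

(ii) Pass to a subsequence with $\Delta\to\Delta_0<\infty$. For a polynomial $\phi$ on $U_V$, the proof of Proposition 3.2 gives $\mathbb E[\Delta E_n(\phi)]\to\Delta_0\mathcal E(\phi)$. Since $K_{ii}=1$, it also gives

$$\Delta M_n(\phi)\to\Delta_0\mathcal M(\phi)+\int\phi^2p$$

in probability, because the off-diagonal part has variance $O((\Delta^2+\Delta)/n)$.

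We always have $\lambda_{n,2}\min_{a\in\mathbb R}M_n(\phi-a)\le E_n(\phi)$. If $\lambda_{n,2}\to\lambda_2$ in probability, Fatou's lemma yields

$$\lambda_2\Big(\Delta_0\min_a\mathcal M(\phi-a)+\operatorname{Var}_p\phi\Big)\le\Delta_0\mathcal E(\phi).$$

Let $\phi$ tend in $H^1$ to a second eigenfunction $\varphi_2$. Then $\lambda_2\operatorname{Var}_p\varphi_2\le0$, a contradiction. ∎

Part (ii) uses the unit diagonal, which the kernel of [1] has. The eigenfunctions of Eq. 2.2 span $L^2(U_V)$, so they are all free of interference exactly when $V=\Theta$. In that case we say that the rule *reaches consensus*.

**Corollary 3.8.** *Let the interferences be private, with $k_1\le\dots\le k_\zeta$, and put $k_{\zeta+1}=\infty$. For the rule $G_q$,*

$$V=\Theta\cup\bigcup_{l:\ k_l\le k_{q+1}-2}\Psi_l.$$

*Hence $G_q$ reaches consensus if and only if $k_{q+1}\le k_1+1$. If it does, and $z^\Theta$ is independent of the other coordinates, then*

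$$\frac{\mathcal E(u)}{\mathcal M(u)}=\frac{\int\|\nabla u\|^2p_\Theta^2}{4\int u^2p_\Theta^2}.\tag{3.12}$$

*Proof.* The quorums are the sets $\Theta\cup\bigcup_{l\in S}\Psi_l$ with $|S|=q$. The choice $S=\{1,\dots,q\}$ has size $D$ and omits every $\Psi_l$ with $l>q$. For $l\le q$, the smallest quorum that omits $\Psi_l$ has size $D+k_{q+1}-k_l$. This determines $V$.

Each $\eta_A(v)$ is $e^{-\|v^\Theta\|^2}$ times a function of the other coordinates. So $\mathcal D_A(u)=\frac12\beta_A\int\|\nabla u\|^2p_A^2$ for functions of $z^\Theta$. Under independence, the interference factors cancel in the quotient. ∎

Eq. 3.12 is the usual DM limit of the inaccessible kernel $e^{-\|\theta-\theta'\|^2/\varepsilon}$, which is the target in [1]. The corollary also shows that whenever the majority vote reaches consensus, so does the minimal distance.

## 4 Views with Unequal Dimensions

Fixed positive weights and fixed ratios between the widths do not change the quorums. To repair the minimal distance rule, we amplify the high-dimensional views by gains that depend on $\varepsilon$. In this section $D=\min_lD_l\ge2$. Define

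$$K^*=\max_lK^{(l)}+\omega\sum_{l:\ D_l\ge D+2}h^{D+2-D_l}K^{(l)}.\tag{4.1}$$

**Theorem 4.1.** *Assume that $\varepsilon\to0$, that $\Delta\to\infty$, and that every $I_l$ satisfies Eq. 3.9. Let $\omega\to\infty$ with $\omega h^2\to0$ and $\omega=o(nh^{D_l-2})$ for all $l$. Then Theorem 3.7(i) holds for $K^*$, with the forms $\mathcal E,\mathcal M$ of the rule $G_1$ restricted to $H^1(U_\Theta)$.*

*Proof.* Stars denote quantities built from $K^*$. Let $\Gamma=K^*_{ii}$, the largest entry. The assumptions give $\Gamma/\Delta\to0$ and $\log\Gamma\le C\log(1/h)$.

For a polynomial $\phi$ on $U_\Theta$, the differences $E_n^*(\phi)-E_n(\phi)$ and $M_n^*(\phi)-M_n(\phi)$ are nonnegative. Their expectations are $O(\omega h^2+\Gamma/\Delta)=o(1)$. So Proposition 3.2 holds for these test functions.

The summands of $m_i^*-1$ lie in $[0,\Gamma/\Delta]$ and have bounded total mean. Hence $\mathbb Ee^{\Delta m_i^*/\Gamma}\le e^{C\Delta/\Gamma}$. Since $\log n\le\log(\Delta/\Gamma)+C\log(1/h)$, Proposition 3.3 holds for $m_i^*$. As $E_n\le E_n^*$ and $M_n\le M_n^*$, Proposition 3.6 applies to vectors with $E_n^*+M_n^*$ bounded, now in the norm built from $m_i^*$. Let $u$ be the resulting limit.

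If $D_l\le D+1$, then $I_l$ contains a quorum of size at most $D+1$, so $V\subseteq I_l$. If $D_l\ge D+2$, then

$$\frac1{n^2h^{D_l}}\sum_{i,j}K^{(l)}(z_i,z_j)(u_i-u_j)^2\le\frac{2E_n^*(u_n)}\omega\to0.$$

The last assertion of Proposition 3.2 and Step 3 apply verbatim with $B=I_l$, with $K^{(l)}$ in place of $W_B$, and with $\beta_B=\pi^{D_l/2}$. In both cases $u$ depends only on $z^{I_l}$. Hence $u\in H^1(U_\Theta)$, and the proof of Theorem 3.7(i) applies. ∎

For $D\ge3$ and $D_{\max}=\max_lD_l$, the sampling condition is

$$n\,\varepsilon^{\max(D,\;D_{\max}-2)/2}\to\infty.$$

The largest view may thus have a mean number of neighbors within distance $h$ that tends to zero, provided this number is much larger than $\varepsilon$. Algorithm 4.1 uses an admissible choice of $\omega$.

> **Algorithm 4.1: Consensus kernel with gains**
>
> **Input:** the $\zeta$ views, their local covariances, and $\varepsilon$.
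>
> 1. Set $D_l$ to the rank of $\Sigma_l$, and compute $d_l$ and $K^{(l)}$ for all pairs.
> 2. Set $h=\sqrt\varepsilon$ and $\omega=\min\{h^{-1},(nh^{D_{\max}-2})^{1/2}\}$.
> 3. Form $K^*$ by Eq. 4.1 and normalize its rows.
>
> **Output:** the leading eigenvalues and right eigenvectors.

Building the kernel takes $O(n^2\sum_lD_l^2)$ operations, the same order as in [1]. The next proposition shows that larger gains cannot lower the exponent $D_{\max}-2$.

**Proposition 4.2.** *Consider two views with private interferences, uniform $p$ and $D=D_1$. Assume $\varepsilon\to0$, $\Delta\to\infty$ and $nh^{D_2-2}(\log n)^{D_2/2}\to0$. Let $K^*$ be any symmetric matrix, possibly data dependent, with*

$$K^{(1)}\le K^*\le K^{(1)}+n^aK^{(2)}$$

*entrywise for some fixed $a$. Then $\lambda^*_{n,d+2}\le\pi^2/4+o(1)$ in probability, whereas the corresponding eigenvalue of Eq. 3.12 is at least $\pi^2/2$.*

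*Proof.* Here $E_n$, $M_n$ and $m_i$ refer to the rule $G(t)=t_1$. Mark $i$ if some $j\ne i$ has $\|z_i^{I_2}-z_j^{I_2}\|\le Rh\sqrt{\log n}$. The conditional mean of $m_i$ given $z_i,z_j$ is bounded. A union bound over $j$ gives

$$\mathbb E\,\frac1n\sum_{i\text{ marked}}m_i\le C_R\,nh^{D_2}(\log n)^{D_2/2}=o(h^2).$$

For a polynomial $\phi$ on $U_{I_1}$, let $\phi'$ be its vector of values with the marked entries set to zero. The last bound shows that $E_n(\phi-\phi')$ and $M_n(\phi-\phi')$ tend to $0$ in probability.

If $\phi'_i\ne\phi'_j$, one of the two indices is unmarked, so $K^{(2)}(z_i,z_j)\le n^{-cR^2}$. Since $h^{-D-2}\le n^2$, a large $R$ gives $E_n^*(\phi')\le E_n(\phi')+o(1)$. Also $M_n^*\ge M_n$.

The map $\phi\mapsto\phi'$ is linear. So Proposition 3.2 and the min-max principle bound $\lambda^*_{n,d+2}$ asymptotically by the $(d+2)$th Neumann eigenvalue of $-\frac14\nabla^2$ on $[0,1]^{D_1}$. As $D_1\ge d+1$, this is $\pi^2/4$. On $[0,1]^d$, only $d+1$ eigenvalues lie below $\pi^2/2$. ∎

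## 5 Examples

The following are exact consequences of Theorem 3.7. In all of them $p$ is uniform and the interferences are private.

### 5.1 Two views and the minimal distance: Example I

Let $\mathbf a\in\mathbb N_0^d$ and $\mathbf b\in\mathbb N_0^{k_1}$ index the cosine modes in $\theta$ and $\psi_1$. Here $\beta_{I_l}=\pi^{D_l/2}$, and Eq. 2.2 gives the following operators with Neumann boundary conditions.

| $k_2-k_1$ | Limit operator | Eigenvalues |
|---|---|---|
| $0$ or $1$ | $-\frac14\nabla_\theta^2u$ | $\frac{\pi^2}4\lVert\mathbf a\rVert^2$ |
| $2$ | $-\frac14\nabla^2_{\theta,\psi_1}u+\pi\big(u-\int u\,d\psi_1\big)$ | $\frac{\pi^2}4(\lVert\mathbf a\rVert^2+\lVert\mathbf b\rVert^2)+\pi\,\mathbb 1[\mathbf b\ne0]$ |
| at least $3$ | $-\frac14\nabla^2_{\theta,\psi_1}u$ | $\frac{\pi^2}4(\lVert\mathbf a\rVert^2+\lVert\mathbf b\rVert^2)$ |

The middle row is a diffusion with stochastic resetting, a type of process studied in [17]. The interference modes remain in the spectrum, shifted by exactly $\pi$.

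### 5.2 Correct spectrum from incorrect entries: Example II

Take $d=2$ and $k_l=1$, the dimensions of the first experiment in [1]. With one view, the numbers $4\lambda_j/\pi^2$ begin $0,1,1,1,2,2,2,3$. For every fixed $\zeta\ge2$, the minimal distance gives $0,1,1,2,4,4,5,5$, the spectral lines of the unit square.

The entries behave differently. Let $K^\theta$ be the matrix of the inaccessible kernel. Counting pairs in a common cube of side $h$ gives $\|K^\theta\|_F^2\ge cn^2h^2$, while Eq. 3.2 gives $\mathbb E\|K\|_F^2\le Cn^2h^3$. So the relative error $\|K^\theta-K\|_F/\|K\|_F$, which [1] uses as a quality factor, tends to infinity in probability while each fixed eigenvalue converges to the correct limit.

### 5.3 More views need not help: Example III

Two or more views with $k_l=3$ reach consensus under the minimal distance. Add one view with a one-dimensional interference. By Corollary 3.8, that interference survives under every $G_q$. Adding a cleaner view has destroyed the consensus.

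If $k_l=2^l$, distinct unions of views have sizes that differ by at least two. Then $\mathcal Q_0\cup\mathcal Q_1$ consists of a single set, so no rule reaches consensus, however large the fixed number of views is. The gains of Section 4 still do.

In the other direction, suppose that $k_l\le k$ for all $l$ and $2^\zeta>\zeta k+1$. By the pigeonhole principle, two distinct sets of views have the same total interference dimension. Removing their common views leaves disjoint nonempty sets $S,S'$ with the same property. The rule $\max(\min_{l\in S}t_l,\min_{l\in S'}t_l)$ then reaches consensus.

## 6 Conclusions

For a fixed number of views, the quorums of a rule determine which coordinates appear in its spectral limit. The smallest quorums supply the diffusion. Quorums with one more coordinate remove whatever they omit, those with two more reset it at a finite rate, and larger ones have no effect. Two views of nearly equal dimension therefore recover the spectrum of the consensus, and explicit gains extend this to arbitrary dimensions.

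The analysis assumes independent samples and exact local covariances, and it gives no convergence rates. We have not shown that the extra logarithmic condition in the borderline case is necessary. Rates, covariances estimated from the data, and samples taken along a single trajectory remain to be studied.

## References

[1] M. Salhov, O. Lindenbaum, Y. Aizenbud, A. Silberschatz, Y. Shkolnisky and A. Averbuch. Multi-view kernel consensus for data analysis. arXiv:1606.08819.

[2] R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[3] A. Singer and R. R. Coifman. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.* 25, 2008.

[4] R. R. Lederman and R. Talmon. Learning the geometry of common latent variables using alternating-diffusion. *Appl. Comput. Harmon. Anal.* 44, 2018.

[5] R. Talmon and H.-T. Wu. Latent common manifold learning with alternating diffusion: analysis and applications. arXiv:1602.00078.

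[6] S.-Y. Yeh, H.-T. Wu, R. Talmon and M.-P. Tsui. Landmark alternating diffusion. arXiv:2404.19649.

[7] X. Ding, C. Shen and H.-T. Wu. Generalized robust adaptive-bandwidth multi-view manifold learning in high dimensions with noise. arXiv:2602.10530.

[8] D. Eynard, K. Glashoff, M. M. Bronstein and A. M. Bronstein. Multimodal diffusion geometry by joint diagonalization of Laplacians. arXiv:1209.2295.

[9] F. Dietrich, O. Yair, R. Mulayoff, R. Talmon and I. G. Kevrekidis. Spectral discovery of jointly smooth features for multimodal data. arXiv:2004.04386.

[10] M. Kaufmann, R. R. Ravi and U. Schaller. Sublinear cuts are the exception in BDF-GIRGs. arXiv:2405.19369.

[11] N. García Trillos and D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45, 2018.

[12] N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace–Beltrami operator. arXiv:1801.10108.

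[13] X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. arXiv:2101.09875.

[14] L. Bungert and D. Slepčev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.

[15] S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.

[16] F. Flegel, M. Heida and M. Slowik. Homogenization theory for the random conductance model with degenerate ergodic weights and unbounded-range jumps. arXiv:1702.02860.

[17] M. R. Evans and S. N. Majumdar. Diffusion with stochastic resetting. *Phys. Rev. Lett.* 106, 2011.

[18] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, second edition, 1983.
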